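# The exact minimax error of estimating the optimal membership advantage from continuous queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal membership advantage measures how well the best adversary with query access to a trained model can tell training records from hold-out records. The MACE framework (Xu et al., 2022) estimates it consistently but does not quantify the bias. For $L_1$-type functionals over smoothness classes, the strongest earlier results give only the order of the error. In this paper, we determine the minimax error up to a factor $1+o(1)$, for continuous queries of every dimension $d$ and every Sobolev smoothness $s>0$.

First, with a balanced prior and $N$ samples, the error over a Sobolev ball of radius $R$ is
$$(\Gamma_{s,d}+o(1))\,R^{\frac d{2s+d}}\Big(\frac{2s+d}{d\,N\log N}\Big)^{\frac s{2s+d}},$$
where $\Gamma_{s,d}$ is the best constant in an inequality for random functions. Second, for every prior we find the local minimax constant at every pair of densities. Third, a single estimator and a single confidence interval attain all the local constants in any compact class. Fourth, the results extend to cost-sensitive metrics and give the best split of the sampling budget.

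## 1 Introduction

Synthetic data are often offered in place of records that cannot be shared. However, a generative model may reveal which records it was trained on (Hayes et al., 2019). Xu et al. (2022) proposed to audit this leakage through the *optimal membership advantage*, the rescaled accuracy of the best adversary who sees a given query of the model. For a continuous query, their Theorem 6 shows that a kernel plug-in estimator is consistent, and that it lies within $\sqrt{2\log(2/\delta)/N}$ of its own mean with probability $1-\delta$. The distance from that mean to the true advantage is not quantified, so the theorem yields no confidence interval for the advantage.

Consider the following situation. *A hospital audits a generative model through its discriminator score and can afford $N$ evaluations. It wants to know: i) how narrow a valid confidence interval for the advantage can be, ii) which features of the scores force the interval to be wide, and iii) how to divide the evaluations between members and non-members.* A convergence rate with unspecified constants does not settle these questions.

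We make the following contributions.

- We find the local asymptotic minimax error, including its constant, at every pair of query densities (Theorem 1). Only their weighted difference has to be smooth. The densities themselves may be rough, unbounded or vanishing.
- We show that one procedure attains these local constants simultaneously (Theorem 2), and deduce the exact minimax error over a Sobolev ball (Theorem 3).
- We extend the results to cost-sensitive metrics and arbitrary sampling proportions (Theorem 4). Sampling in proportion to the prior turns out to be suboptimal for accuracy unless the prior is balanced.

## 2 Background

### 2.1 Notation

- The query takes values in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A bounded query can be rescaled into the unit cube, with smoothness understood periodically.
- As in Theorem 6 of Xu et al. (2022), the query output has a density $r$ for members and a density $q$ for non-members.
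- The Sobolev seminorm is $|f|_s^2=\sum_{\omega\in2\pi\mathbb Z^d}|\omega|^{2s}|\hat f(\omega)|^2$ on $\mathbb T^d$, and $|g|_s^2=(2\pi)^{-d}\int|\omega|^{2s}|\hat g(\omega)|^2d\omega$ on $\mathbb R^d$.
- We set
$$\theta=\frac d{4s+2d},\quad \nu=\frac{2s}{4s+d},\quad L=\frac{d\log N}{2s+d},\quad h=(NL)^{-\frac1{2s+d}},\quad \psi_N=h^s .$$
Thus $\nu(1-\theta)=\frac12-\theta=\frac s{2s+d}$ and $h^d=e^{-L}L^{-2\theta}$.

### 2.2 The attack experiment

A record is a member with probability $p\in(0,1)$, and the adversary guesses its status from the query output. The advantage of the Bayes optimal classifier is (Xu et al., 2022, Lemma 1)
$$\mathrm{Adv}_p=\|pr-(1-p)q\|_1 .$$
The auditor has independent i.i.d. samples of size $N_1$ from $r$ and $N_2$ from $q$, where $N_i=(p_i+o(1))N$, $p_i>0$ and $p_1+p_2=1$. To treat all metrics together, we fix weights $w_1,w_2>0$ and write
$$f=w_1r-w_2q,\qquad \Phi=\|f\|_1,\qquad v=\frac{w_1^2}{p_1}r+\frac{w_2^2}{p_2}q .$$
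The *MACE design* has $w_1=p_1=p$ and $w_2=p_2=1-p$. In that case $\Phi=\mathrm{Adv}_p$, and $v$ is the marginal density of the query output.

### 2.3 Limitations of existing results

For discrete distributions on large alphabets, Jiao et al. (2018) found the minimax order for the $L_1$ distance, and Liu and Oh (2019) did so for the divergence behind approximate differential privacy. For the $L_1$ norm of a smooth signal in univariate Gaussian white noise, Lepski et al. (1999) proved the upper bound $(N\log N)^{-s/(2s+1)}$. Han et al. (2020) showed that this order is optimal over Nikolskii–Besov balls with finite integrability index. None of these results identifies a constant.

Cai and Low (2011) obtained an exact constant for the $\ell_1$ norm of bounded normal means, and only the order for unbounded means. Their parameter set is a product of intervals, whereas a smoothness constraint couples the values of a function. Exact constants over smoothness classes are classical when the function itself is estimated (Pinsker, 1980). We know of none for an $L_1$-type functional.

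Our proofs build on several ideas from this literature. Unbiased estimation of an approximant, paired with a lower bound from two priors, goes back to Lepski et al. (1999) and Cai and Low (2011). Polyanskiy and Wu (2019) use convex duality and complex analysis to match such bounds up to constant factors. We also use the Fock space isometry (Bargmann, 1961; Last and Penrose, 2011) and a multiscale estimate in the spirit of Dorronsoro (1985).

## 3 Quantification of the Estimation Error

We measure error in two ways. Estimators may be randomized, and $\delta\in(0,1/2)$ is fixed.

**Definition 1.** For a class $\mathcal G$ of pairs $(r,q)$, the minimax error and the minimax half-width are
$$\mathcal R_N(\mathcal G)=\inf_{\hat\Phi}\sup_{\mathcal G}\big(\mathbb E(\hat\Phi-\Phi)^2\big)^{1/2},\qquad
\mathcal W_N(\mathcal G)=\inf\Big\{t:\ \exists\hat\Phi,\ \sup_{\mathcal G}\mathbb P(|\hat\Phi-\Phi|>t)\le\delta\Big\}.$$

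Both are governed by one number, defined without reference to data.

**Definition 2.** Let $W_+,W_-$ be square-integrable random elements of a finite-dimensional subspace of $C_c^\infty((0,1)^d)$. They form a *matched pair* if
$$\mathbb Ee^{i\langle\phi,W_+\rangle}=\mathbb Ee^{i\langle\phi,W_-\rangle}\qquad\text{for all real }\phi\text{ with }\|\phi\|_2\le1 .$$
Their second moments then agree. Put $\Delta=\frac12(\mathbb E\|W_+\|_1-\mathbb E\|W_-\|_1)$ and $e_W=\mathbb E|W_\pm|_s^2$, and define
$$\Gamma=\Gamma_{s,d}=\sup\,\Delta/e_W^{\theta},$$
where the supremum is over all matched pairs with $e_W>0$.

The next lemma shows that $0<\Gamma<\infty$. Here $\beta_*=0.28016\ldots$ is Bernstein's constant and $V_d$ is the volume of the unit ball.

**Lemma 1.** Let $c_{s,d}=\frac{2s^2V_d}{(2\pi)^d(s+d)(2s+d)}$. For every $g\in C_c^\infty((0,1)^d)$ with $\|g\|_2=1$,
$$\frac{\|g\|_1}{2\pi^{1+2\theta}|g|_s^{2\theta}}\ \le\ \Gamma_{s,d}\ \le\ \frac{(\beta_*^2c_{s,d})^{s/(2s+d)}}{(2\theta)^{2\theta}(1-2\theta)^{1-2\theta}} .$$
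For example, $0.06<\Gamma_{1,1}<0.39$.

*Proof.* See Appendix B.1. ∎

## 4 Estimation of the Optimal Membership Advantage

Let $\mathcal F_R$ be the set of all pairs of densities with $|f|_s\le R$, and let
$$\mathcal B_\epsilon(r_0,q_0)=\{(r,q)\in\mathcal F_R:\ \|r-r_0\|_1+\|q-q_0\|_1\le\epsilon\}.$$
For $(r_0,q_0)\in\mathcal F_R$, with corresponding functions $f_0$ and $v_0$, define
$$\mathcal C(r_0,q_0)=\Gamma_{s,d}\,\big(R^2-|f_0|_s^2\big)^{\theta}\Big(\int_{\{f_0=0\}}v_0^{\nu}\Big)^{1-\theta}.\tag{1}$$

### 4.1 For the accuracy-based metric

This subsection uses the MACE design. Our main result holds for all $s>0$, $d\ge1$, $R>0$ and $p\in(0,1)$.

**Theorem 1.** For every $(r_0,q_0)\in\mathcal F_R$,
$$\lim_{\epsilon\downarrow0}\liminf_{N\to\infty}\frac{\mathcal R_N(\mathcal B_\epsilon(r_0,q_0))}{\psi_N}
=\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\frac{\mathcal R_N(\mathcal B_\epsilon(r_0,q_0))}{\psi_N}=\mathcal C(r_0,q_0).$$
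The same holds with $\mathcal W_N$ in place of $\mathcal R_N$.

*Proof.* See Appendices B.2–B.4. ∎

The individual privacy risk of Xu et al. (2022) equals $|f|/v$. To first order, the difficulty of an audit therefore comes entirely from the outputs whose individual risk is zero. If these have measure zero, the local error is $o(\psi_N)$. The estimator behind the upper bound is outlined below and specified in Appendix B.3.

> **Algorithm 1: Estimation of the advantage near $(r_0,q_0)$**
> 1. Use a small part of the data to bound the local noise level $v$.
> 2. Slide smooth windows of side $hT$ over the torus, for several dyadic values of $T$.
> 3. In each window, approximate the $L_1$ norm of $f$ by a band-limited functional (Lemma 2), scaled to the local noise level.
> 4. Estimate this functional without bias from the remaining data (Lemma 3).
> 5. Average over window positions and sizes.

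Knowledge of the centre $(r_0,q_0)$ can be dropped at no cost.

**Theorem 2.** Let $\mathcal K\subset\mathcal F_R$ be compact in $L_1\times L_1$. There are an estimator and a confidence interval with the following properties.

1. For all large $N$, the interval has coverage at least $1-\delta$ throughout $\mathcal K$.
2. Along every sequence $(r_N,q_N)\in\mathcal K$ converging to some $(r_0,q_0)$, the root mean squared error of the estimator and the expected half-width of the interval are at most $(\mathcal C(r_0,q_0)+o(1))\psi_N$.

*Proof.* See Appendix B.5. ∎

Maximizing the local constant gives the global result.

**Theorem 3.** Let $p=1/2$ and $\mathcal S_R=\{(r,q):|r|_s\le R,\ |q|_s\le R\}$. Then both $\mathcal R_N(\mathcal S_R)$ and $\mathcal W_N(\mathcal S_R)$ equal
$$(\Gamma_{s,d}+o(1))\,R^{\frac d{2s+d}}\Big(\frac{2s+d}{d\,N\log N}\Big)^{\frac s{2s+d}} .$$

*Proof.* See Appendix B.6. ∎

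### 4.2 For the generalized metrics

Theorem 7 of Xu et al. (2022) concerns generalized metrics whose denominator does not depend on the adversary. These have the form
$$\ell=(a_0+a_{11}\mathrm{TP}+a_{10}\mathrm{FP}+a_{01}\mathrm{FN}+a_{00}\mathrm{TN})/B,$$
with $B>0$, $a_{11}>a_{01}$ and $a_{00}>a_{10}$. Put $w_1=(a_{11}-a_{01})p/B$ and $w_2=(a_{00}-a_{10})(1-p)/B$. An adversary who answers "member" on a set $A$ scores a known constant plus $\int_Af$. The optimal value of $\ell$ is thus a known constant plus $\Phi/2$.

**Theorem 4.** Theorems 1 and 2 hold for $\Phi$ with arbitrary weights and sampling proportions. In particular, the local minimax constant for the optimal value of $\ell$ is $\mathcal C(r_0,q_0)/2$. Whenever it is positive, it is uniquely minimized by $p_1:p_2=\sqrt{w_1}:\sqrt{w_2}$.

*Proof.* See Appendix B.6. ∎

## 5 Conclusion and Remarks

We return to the hospital of the introduction.

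- The narrowest valid interval has half-width $(\mathcal C+o(1))\psi_N$, for every fixed $\delta<1/2$.
- Its width is set by the scores that give no evidence about membership, through formula (1).
- For accuracy, sampling in the ratio $\sqrt p:\sqrt{1-p}$ multiplies the budget of the MACE design by $\frac12+\sqrt{p(1-p)}+o(1)$. At $p=0.1$ this saves 20%.

Several questions remain. We characterize and bound $\Gamma_{s,d}$, but have no closed form for it. Our procedures use $s$ and $R$. They also rest on existence arguments, and we make no claim about running time or performance at small $N$.

## A Background on band-limited functions

A function $G$ on a finite-dimensional Euclidean space has *band* $\Omega$ if it extends to an entire function with $|G(z)|\le C(1+|z|)^Ce^{\Omega|\mathrm{Im}\,z|}$. Bands add under multiplication and are preserved by differentiation. We use three classical facts.

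- **(F1)** A tempered distribution has band $\Omega$ if and only if its Fourier transform is supported in the closed ball of radius $\Omega$ (Hörmander, 1983, Theorem 7.3.1).
- **(F2)** If $G$ has band $\Omega$ and $|G|\le B$ at real points, then $|G(z)|\le Be^{\Omega|\mathrm{Im}\,z|}$ (Boas, 1954, Theorem 6.2.4, applied on complex lines).
- **(F3)** The infimum of $\sup_{y\in\mathbb R}\big||y|-A(y)\big|$ over functions $A$ of band 1 is $\beta_*$ (Bernstein, 1938; for the numerical value, Varga and Carpenter, 1987).

Fix an even Schwartz function $\varphi$ on $\mathbb R$ of band 1 with $0\le\varphi\le1=\varphi(0)$. For example, take the squared Fourier transform of a smooth even density on $[-\frac12,\frac12]$. Since $|\mathrm{Im}\sqrt{z\cdot z}|\le|\mathrm{Im}\,z|$, the Schwartz function $z\mapsto\varphi(t|z|)$ has band $t$ in every dimension.

## B Detailed Proofs

All proofs allow general $w_i$ and $p_i$. We write $k=\lfloor s\rfloor+1$ and $Z=\{f_0=0\}$.

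### B.1 Proof of Lemma 1

*Upper bound.* Let $V_\pm$ be integrable real variables whose characteristic functions agree on $[-1,1]$. Let $A$ have band 1 and linear growth. By (F1), $A((1-t)y)\varphi(ty)$ has the same expectation under both laws for $0<t<1$. Letting $t\to0$, so does $A$. Hence (F3) gives $\mathbb E|V_+|-\mathbb E|V_-|\le2\beta_*$.

Take Pinsker's kernel $\hat K(\omega)=(1-t|\omega|^s)_+$. It satisfies $\|K\|_2^2=c_{s,d}t^{-d/s}$ and $\|g-K*g\|_2\le t|g|_s$. Apply the last inequality to $K*W_\pm(y)/\|K\|_2$ and integrate over the unit cube. This gives
$$\Delta\le\beta_*c_{s,d}^{1/2}t^{-d/(2s)}+t\,e_W^{1/2}.$$
Minimizing over $t>0$ proves the upper bound.

*Lower bound.* We use the classical periodization of a compactly supported characteristic function. Let $\phi$ be Bohman's function, the self-convolution of $\sqrt2\cos(\pi\omega)\mathbb I(|\omega|\le\frac12)$. It is a nonnegative characteristic function supported in $[-1,1]$, with $\int\phi=8/\pi^2$ and $-\phi''(0)=\pi^2$.

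By Poisson summation, $\phi_\pm(\omega)=\sum_j(\mp1)^j\phi(\omega-2j)$ are characteristic functions of variables $V_\pm$. They agree on $[-1,1]$, and $\mathbb EV_\pm^2=\pi^2$. The identity $\mathbb E|V_\pm|=\frac2\pi\int_0^\infty(1-\phi_\pm)\omega^{-2}d\omega$ and Jensen's inequality give
$$\mathbb E|V_+|-\mathbb E|V_-|=\frac4\pi\sum_{j\ge1\text{ odd}}\int\frac{\phi(\omega)}{(\omega+2j)^2}d\omega\ge\frac1\pi .$$
Now use the matched pair $W_\pm=V_\pm g$. For $s=d=1$, let $g$ approach $\sqrt2\sin\pi y$. ∎

### B.2 Approximation on one window

Call $(a,b)\in(0,\infty)^2$ *admissible* if $a+by\ge\Gamma y^\theta$ for all $y\ge0$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. Put $\chi_T=\chi(\cdot/T)$ and $U_T=\{\chi_T>0\}$. Let $\mathcal P_T$ consist of the products of $\chi_T$ with polynomials of degree less than $k$. For $g\in L_2$, write $g=P+\rho$, where $P$ is the orthogonal projection of $g$ onto $\mathcal P_T$. By scaling and equivalence of norms,
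$$\|P\|_\infty\le CT^{-d/2}\|P\|_2,\qquad |P|_s\le CT^{-s}\|P\|_2 .\tag{2}$$

Multiplying a function by a window can greatly increase its seminorm. The following lemma charges only for the seminorm of $\rho$.

**Lemma 2.** Let $(a,b)$ be admissible and $\eta\in(0,1)$. There is a constant $C_\eta$ such that the following holds for all large $T$. There are a finite-dimensional space $V\subset C_c^\infty((0,T)^d)$, with the $L_2$ norm and orthogonal projection $\Pi$, and a Lipschitz function $G:V\to\mathbb R$ of band $1+\eta$, such that
$$\frac{\big|\|g\|_1-G(\Pi g)\big|}{T^d}\le a\,\mathbb I\big(\|g\|_2\le2T^{s+d/2}\big)+\eta+(b+\eta)\frac{|\rho|_s^2}{T^d}+C_\eta\frac{\|\rho\|_2^2}{T^{2s+d}}$$
for every $g\in H^s(\mathbb R^d)$ vanishing outside $U_T$.

*Proof.* Constants $C$ depend only on $s,d,\chi,a,b$. It suffices to prove the inequality with $C\eta$ in place of $\eta$.

**Step 1: a functional for small $g$.** Let $H$ be the closure of $C_c^\infty((0,T)^d)$ in $H^s$. It embeds compactly in $L_2$. So it has an $L_2$-orthonormal basis that is orthogonal for $|\cdot|_s$, with positive eigenvalues tending to infinity. Take enough of the first basis vectors and approximate them closely in $H^s$ by test functions. This gives a space $V_1\subset C_c^\infty((0,T)^d)$ whose orthogonal projection $\Pi_1$ satisfies
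$$|\Pi_1g|_s\le(1+1/T)|g|_s,\qquad\|g-\Pi_1g\|_2\le|g|_s/T\qquad(g\in H).\tag{3}$$

Let $Q(z)=aT^d+b|z|_s^2$ for $z\in V_1$. We claim that some real trigonometric polynomial $F$ on $V_1$, with frequencies in the unit ball, satisfies
$$\big|\|z\|_1-F(z)\big|\le(1+1/T)Q(z).$$
Suppose not. Then $\|z\|_1/Q\in C_0(V_1)$ is at distance greater than 1 from the subspace of functions $F/Q$. The Hahn–Banach and Riesz theorems give a signed measure $\mu$ with
$$\int Q\,d|\mu|=1,\qquad\int\|z\|_1d\mu>1,\qquad\hat\mu=0\text{ on the unit ball}.$$
Its positive and negative parts have equal mass. After normalization they form a matched pair on $(0,T)^d$ with $\Delta>aT^d+be_W$. The unitary map $W\mapsto T^{d/2}W(T\cdot)$ carries this pair to the unit cube, and Definition 2 then gives
$$\Delta\le\Gamma T^d(e_W/T^d)^\theta\le aT^d+be_W .$$
This contradiction proves the claim.

Set $V=V_1+\mathcal P_T$ and
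$$\mathcal X=\frac{\|\Pi g\|_2}{T^{s+d/2}},\qquad\mathcal Y=\frac{\|\rho\|_2}{T^{s+d/2}},\qquad\mathcal E=\frac{|\rho|_s^2}{T^d}.$$
We have $\|P\|_2\le\|\Pi g\|_2\le\|g\|_2\le\|P\|_2+\|\rho\|_2$. So (2) gives $T^{-d}|g|_s^2\le(1+\eta)\mathcal E+C\mathcal X^2/\eta$. Together with (3), for large $T$,
$$T^{-d}\big|\|g\|_1-F(\Pi_1g)\big|\le a+\eta+(b+C\eta)\mathcal E+C\mathcal X^2/\eta.\tag{4}$$

**Step 2: a functional for large $g$.** Let $A$ be the convolution of $|y|$ with the density proportional to $\varphi$. It is Lipschitz, has band 1, and satisfies $\big|A(y)-|y|\big|\le C/(1+|y|)$. Let $\hat K$ be the indicator of a centred ball, chosen so that $\|K\|_2=1/2$. Define
$$G_0=\int_{U_T}A\big(P(y)+K*\Pi\rho(y)\big)dy .$$
By (2), for large $T$ the argument of $A$ is a linear function of $\Pi g$ of norm at most 1. Hence $G_0$ is a Lipschitz function on $V$ of band 1.

That argument equals $g-\zeta$, where
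$$\zeta=(\rho-K*\rho)+K*(\rho-\Pi\rho).$$
We have $\|\zeta\|_2\le2\|\rho\|_2$ and, by (3), $\|\zeta\|_2\le C|\rho|_s$. Therefore, for every $g$,
$$T^{-d}\big|\|g\|_1-G_0\big|\le C(1+\sqrt{\mathcal E}).\tag{5}$$

Now fix $\delta_2>0$ and suppose that $\|P\|_2\ge\delta_2T^{s+d/2}$. Nonzero polynomials vanish only on null sets, and the unit sphere of $\mathcal P_1$ is compact. This has two consequences, both uniform in $P$.

- For some $\delta_3>0$ independent of $T$, the set $\{y\in U_T:|P|\le\delta_3T^s\}$ has measure at most $\eta^2T^d$.
- The functions $\sigma=\mathrm{sgn}\,P$, rescaled to the unit cube, form a compact subset of $L_2$. Hence $\|\sigma-K*\sigma\|_2=o(T^{d/2})$ as $T\to\infty$.

Convolution with $K$ is an orthogonal projection, so
$$\Big|\int\sigma\zeta\Big|\le\|\sigma-K*\sigma\|_2\|\rho-K*\rho\|_2+T^{d/2}\|\rho-\Pi\rho\|_2=o(T^d)\sqrt{\mathcal E}.$$
Let $B\subset U_T$ be the set where $|P|\le\delta_3T^s$ or $|\rho|+|\zeta|\ge\delta_3T^s/2$. Chebyshev's inequality gives $|B|\le T^d(\eta^2+C\mathcal Y^2/\delta_3^2)$.

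On $U_T\setminus B$, both $g$ and $g-\zeta$ have sign $\sigma$ and modulus at least $\delta_3T^s/2$. There $|g|-A(g-\zeta)-\sigma\zeta$ is uniformly $o(1)$. On $B$ its modulus is at most $C+2|\zeta|$, whose integral is at most $C|B|/\eta+\eta\|\zeta\|_2^2$. Thus, for large $T$,
$$T^{-d}\big|\|g\|_1-G_0\big|\le C\eta(1+\mathcal E)+C\mathcal Y^2/(\eta\delta_3^2).\tag{6}$$

**Step 3: a band-limited switch.** Choose $\delta_1>0$ so that $y^2\varphi(y/\delta_1)\le\eta^2$ for all $y$. Then choose $\delta_2$ so that $1-\varphi(y/\delta_1)\le\eta$ on $[0,2\delta_2]$. With $\varphi_1=\varphi(\mathcal X/\delta_1)$, define
$$G=\varphi_1F+(1-\varphi_1)G_0=G_0+\varphi_1(F-G_0).$$
Since $\varphi_1$ is a Schwartz function on $V$, $G$ is Lipschitz. It has band $1+\delta_1^{-1}T^{-s-d/2}$, which is at most $1+\eta$ for large $T$.

We have $\varphi_1\mathcal X^2\le\eta^2$ and $\varphi_1\le\eta+\mathbb I(\|g\|_2\le2T^{s+d/2})+\mathcal Y^2$. So $\varphi_1$ times the right side of (4) has the required form.

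The remaining term is $(1-\varphi_1)T^{-d}\big|\|g\|_1-G_0\big|$. It is at most $C\eta(1+\mathcal E)+C_\eta\mathcal Y^2$ in each of three exhaustive cases.

- If $\mathcal X\le2\delta_2$, use (5) and $1-\varphi_1\le\eta$.
- If $\mathcal Y>\delta_2$, use (5) and $1+\sqrt{\mathcal E}\le\eta\mathcal E+2\mathcal Y^2/(\eta\delta_2^2)$.
- Otherwise $\|P\|_2\ge\delta_2T^{s+d/2}$, and (6) applies. ∎

### B.3 Proof of the upper bound in Theorem 1

Fix an admissible $(a,b)$ and $\eta\in(0,1/4)$. We construct an estimator and study it along an arbitrary sequence $(r,q)\to(r_0,q_0)$ in $L_1$, within $\mathcal F_R$, as $N\to\infty$. By a diagonal argument, a bound along all such sequences bounds the double limit in the theorem.

**Step 1: the window functionals.** Choose $\chi$ with $\|\chi\|_1\ge1-\eta$. Let $u(x)=\eta(\lfloor v_0(x)/\eta\rfloor+1)$ where $v_0(x)\le1/\eta$, and $u(x)=1$ elsewhere. This function takes finitely many values, all at least $\eta$.

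For each value $u$, the pair $(au^{\nu-1/2},bu^{1/2})$ is admissible, because $\nu(1-\theta)=\frac12-\theta$. Apply Lemma 2 to these pairs with tolerance $\eta^2$. Do so for $T\in\mathcal T=\{2T_0,\dots,2^JT_0\}$, where $T_0$ is large and $J$ is fixed below. Call the resulting functionals $G_{u,T}$, with the projection included in the notation. The constant $C_\eta$ does not depend on $J$.

Put $g_{x,T}(t)=h^{-s}\chi_T(t)f(x+ht)$. For every $T$,
$$\Phi=\frac{h^s}{T^d\|\chi\|_1}\int_{\mathbb T^d}\|g_{x,T}\|_1dx.\tag{7}$$

**Step 2: the local noise level.** Partition the torus into cells of side $1/\lceil L/h\rceil$, and let $\bar v$ be the cell average of $v$. Estimate $\bar v$ by the weighted histogram $\hat v$ of $\lfloor\eta N_i\rfloor$ observations from each sample.

The cell volume times $N$ grows as a power of $N$. By Bernstein's inequality and a union bound, with probability $1-O(N^{-2})$ we have $|\hat v-\bar v|\le(1+\bar v)/L$ everywhere. We condition on an outcome in this event; all bounds below are uniform over such outcomes. Then $v^+=\hat v+2(1+\hat v)/L$ satisfies $v^+\ge\bar v$ and $\|v^+-v_0\|_1\to0$.

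Let $e$ be a unit vector in one of the finitely many spaces $V$. The functions $e^2$ are uniformly bounded and uniformly Lipschitz. With $D_0=[-1,2^JT_0+1]^d$ and a constant $C$ independent of $N$,
$$\int e(t)^2v(x+ht)dt\le\int_{D_0}\Big(e(t)^2+\frac CL\Big)v^+(x+ht)dt\le\tilde v(x),\tag{8}$$
where, for a suitable fixed $C'$,
$$\tilde v(x)=\Big(1+\frac{C'}L\Big)v_0(x)+C'\int_{D_0}|v^+(x+ht)-v_0(x)|dt .$$
Translation is continuous in $L_1$, so $\tilde v\to v_0$ in $L_1$. Define
$$\lambda(x)=c_\eta\sqrt{\max(u(x),\tilde v(x))},\qquad c_\eta^2=\frac{(1+\eta)^3}{1-2\eta}.$$
Then $\lambda\to c_\eta\sqrt{\max(u,v_0)}$ in $L_2$.

**Step 3: the estimator and its variance.** Let $n=(1-2\eta)N$. From the remaining data, take independent $\mathrm{Poisson}(np_i)$ numbers of observations. Enough observations are available except with exponentially small probability, in which case we output 0. We may therefore analyse Poisson processes of intensities $np_1r$ and $np_2q$.

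Let $\hat G_{x,T}$ be the unbiased estimator of $G_{u(x),T}(g_{x,T}/\lambda(x))$ from Lemma 3. The test functions are $\phi_l(x+ht)=\lambda(x)^{-1}h^{-s-d}\chi_T(t)e_l(t)$, where $(e_l)$ is an orthonormal basis of $V$. Set
$$\hat\Phi=\frac{h^s}{J\|\chi\|_1}\sum_{T\in\mathcal T}T^{-d}\int\lambda(x)\hat G_{x,T}\,dx .$$
We report the projection of $\hat\Phi$ onto $[0,w_1+w_2]$. This cannot increase the error, and the exceptional events then add only $O(N^{-2})=o(h^{2s})$ to the mean squared error.

By (8), the matrix $\Sigma$ of Lemma 3 has norm at most $NL\tilde v/(n\lambda^2)\le L/(1+\eta)^3$. Hence
$$\mathrm{Var}\,\hat G_{x,T}\le CL^Ce^{L/(1+\eta)}.$$
Statistics from disjoint windows are independent, and $h^d\le e^{-L}$. Therefore
$$h^{-2s}\,\mathrm{Var}\,\hat\Phi\le Ch^dL^Ce^{L/(1+\eta)}\int\lambda^2\longrightarrow0.\tag{9}$$

**Step 4: the bias.** Apply Lemma 2 to $g_{x,T}/\lambda$ and use $\lambda\ge\sqrt u\ge\sqrt\eta$. The quantity $T^{-d}\big|\|g_{x,T}\|_1-\lambda\mathbb E\hat G_{x,T}\big|$ is at most
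$$a\lambda u^{\nu-1/2}\,\mathbb I\big(\|g_{x,T}\|_2\le2\lambda T^{s+d/2}\big)+\eta\lambda+(b+\eta)\frac{|\rho_{x,T}|_s^2}{T^d}+C_\eta\frac{\|\rho_{x,T}\|_2^2}{T^{2s+d}}.\tag{10}$$

Where the indicator equals 1, we have $\int\chi_T(t)|f(x+ht)|dt\le Ch^s\lambda(x)$. The left side tends to $\|\chi_T\|_1|f_0(x)|$ in $L_1$, and the right side tends to zero in $L_2$. So the indicator tends to zero in measure outside $Z$. The integral of the first term of (10) thus has upper limit at most
$$ac_\eta\Big(\int_Z(v_0+\eta)^\nu+\int_{\{v_0>1/\eta\}}\sqrt{v_0}\Big).$$
The second term integrates to $O(\eta)$.

For the last two terms, let $\rho^\xi$ be the residual of $\chi(t)e^{i\xi\cdot t}$ after projection onto $\mathcal P_1$. Put $m_0(\xi)=\|\rho^\xi\|_2^2$ and $m_1(\xi)=|\rho^\xi|_s^2$. Parseval's identity in $x$ gives
$$\int\frac{|\rho_{x,T}|_s^2}{T^d}dx=\sum_\omega|\hat f(\omega)|^2\frac{m_1(hT\omega)}{(hT)^{2s}},\qquad
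\int\frac{\|\rho_{x,T}\|_2^2}{T^{2s+d}}dx=\sum_\omega|\hat f(\omega)|^2\frac{m_0(hT\omega)}{(hT)^{2s}} .$$
By Taylor expansion, $m_0$ and $m_1$ are $O(|\xi|^{2k})$ near zero. Also $m_0\le1$, and $m_1(\xi)/|\xi|^{2s}\to\|\chi\|_2^2<1$ as $|\xi|\to\infty$. Consequently
$$m_0(\xi)\le C_\chi\min(1,|\xi|^{2k}),\qquad m_1(\xi)\le|\xi|^{2s}\mathbb I(|\xi|\ge1)+C_\chi\min(1,|\xi|^{2k}).$$
Since $0<s<k$, summing two geometric series gives
$$\sum_{T\in\mathcal T}(hT)^{-2s}\min(1,|hT\omega|^{2k})\le C_s|\omega|^{2s}.$$
After integration in $x$ and averaging over $\mathcal T$, the last two terms of (10) therefore contribute at most
$$(b+\eta)\sum_{|\omega|\ge1/(2^JT_0h)}|\omega|^{2s}|\hat f(\omega)|^2+\frac{C'_\eta R^2}J ,$$
where $C'_\eta$ does not depend on $J$. Fix $J$ so that the last fraction is at most $\eta$. Each Fourier coefficient of $f$ converges to that of $f_0$, so the remaining sum is at most $R^2-|f_0|_s^2+o(1)$.

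Combining these bounds with (7), the upper limit of $h^{-s}|\mathbb E\hat\Phi-\Phi|$ is at most a quantity that tends, as $\eta\to0$, to
$$a\int_Zv_0^\nu+b\,(R^2-|f_0|_s^2).$$
The tangent lines of $y\mapsto\Gamma y^\theta$ are admissible, and the infimum over them is $\mathcal C(r_0,q_0)$. With (9), this proves the upper bound for $\mathcal R_N$. Chebyshev's inequality gives it for $\mathcal W_N$. ∎

### B.4 Proof of the lower bound in Theorem 1

We may assume $\mathcal C(r_0,q_0)>0$. Fix $\epsilon>0$ and a small $\eta>0$.

**Step 1: a regular matched pair.** Take a matched pair with $\Delta/e_W^\theta>\Gamma-\eta$, and identify its space with $\mathbb R^D$ through an orthonormal basis. Multiplying by a random sign makes both laws symmetric.

For small $t>0$, reweight both laws by $\varphi(t|z|)$. By (F1), the two normalizing constants are equal. Then add independent $N(0,t^2I)$ noise and multiply by $1-2t$. The new laws have even Schwartz densities $\mu_\pm$, whose Fourier transforms agree on the ball of radius $(1-t)/(1-2t)>1$. As $t\to0$, the values $\Delta$ and $e_W$ converge to the original ones. So we may assume that $W_\pm$ has density $\mu_\pm$.

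**Step 2: the background.** Let
$$\kappa=\frac{w_1}{p_1}+\frac{w_2}{p_2},\qquad c_i=\frac{w_i}{p_i\kappa},\qquad m_*=\min(w_1r_0,w_2q_0).$$
Then $c_1+c_2=1$, and $v_0=\kappa m_*$ on $Z$. Choose a continuous $m>0$ with $\int m=\int m_*$, so close to $m_*$ in $L_1$ that
$$r_1=(f_0^++m)/w_1,\qquad q_1=(f_0^-+m)/w_2$$
form a pair in $\mathcal B_{\epsilon/2}(r_0,q_0)$. Here $f_0^\pm$ are the positive and negative parts of $f_0$.

Partition the torus into finitely many small cubes $B_i$, and put
$$u_i=\frac{\kappa\inf_{B_i}m}{1+2\eta},\qquad I=\sum_iu_i^\nu|Z\cap B_i|,\qquad\tau=\frac{(1-\eta)(R^2-|f_0|_s^2)}I .$$
By the choice of $m$, the partition and $\eta$, we can make $I$ arbitrarily close to $\int_Zv_0^\nu$. Define $T_i$ by $T_i^{2s+d}=e_Wu_i^{1-\nu}/\tau$. Then
$$u_iT_i^{-2s-d}e_W=\tau u_i^\nu,\qquad u_i^{1/2}T_i^{-d/2}=(\tau/e_W)^\theta u_i^\nu.\tag{11}$$

**Step 3: the priors.** In each $B_i$, lay a grid of cells of side $hT_i$ and keep those that are at least half covered by $Z$. Cell averages of $\mathbb I_Z$ converge in $L_1$, so the union of the kept cells differs from $Z\cap B_i$ by a set of measure $o(1)$.

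For each kept cell $j$, independently draw $z_j$ from the $\pm$ prior of Lemma 4 with $M=h^{-s/2}$. These priors are symmetric, have bounded fourth moments, and converge to $\mu_\pm$. View $z_j$ as a function on the unit cube. On the cell $j\subset B_i$ with corner $x_j$, let
$$g(x)=h^su_i^{1/2}T_i^{-d/2}z_j\Big(\frac{x-x_j}{hT_i}\Big),$$
and let $g=0$ elsewhere. With $\bar g=\int g$, set
$$r=r_1+c_1(g-\bar g)/w_1,\qquad q=q_1-c_2(g-\bar g)/w_2 .$$
Since $\|g\|_\infty=O(h^{s/2})$, for large $N$ these are densities within distance $\epsilon$ of $(r_0,q_0)$. Moreover $f=f_0+g-\bar g$, and independence gives
$$\mathbb E\bar g^2=O(h^{2s+d})=O\big(1/(NL)\big).\tag{12}$$

**Step 4: smoothness and separation.** The quantity $|g|_s^2$ is a quadratic form in $(z_j)$. The cells are disjoint and $k$ is an integer, so
$$|g|_s^2\le h^{-2s}\|g\|_2^2+h^{2k-2s}|g|_k^2\le Ch^d\sum_j|z_j|^2 .$$
The matrix of this form has dimension $O(h^{-d})$ and operator norm $O(h^d)$. Its squared Frobenius norm is therefore $O(h^d)$, and the sum of the terms with $j\ne j'$ tends to zero in mean square.

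Each diagonal term is a Riemann sum for the corresponding seminorm on $\mathbb R^d$. By (11) and Chebyshev's inequality, $|g|_s^2\to\tau I$ in probability. Since $\|g\|_2\to0$, approximating $f_0$ by trigonometric polynomials shows that the Sobolev inner product of $f_0$ and $g$ tends to zero in probability. Thus $|f|_s^2\to|f_0|_s^2+\tau I<R^2$, and $(r,q)\in\mathcal B_\epsilon(r_0,q_0)$ with probability tending to one.

Next,
$$\big|\|f\|_1-\|f_0\|_1-\|g\|_1\big|\le|\bar g|+2\int_{Z^c}|g|,$$
and the right side has expectation $o(h^s)$. By (11) and Chebyshev's inequality, $\Phi=\Phi_\pm+o_{\mathbb P}(h^s)$, where
$$\Phi_\pm=\|f_0\|_1+h^s(\tau/e_W)^\theta I\,\mathbb E\|W_\pm\|_1 .$$
The half-distance between these values satisfies
$$\Delta_N:=\tfrac12(\Phi_+-\Phi_-)\ge h^s(\Gamma-\eta)(1-\eta)^\theta(R^2-|f_0|_s^2)^\theta I^{1-\theta}.\tag{13}$$

**Step 5: indistinguishability.** Consider Poisson processes of intensities $(1+\eta)Np_1r$ and $(1+\eta)Np_2q$, first with $\bar g$ omitted from $r$ and $q$. The cells are then independent. In one cell the intensity is affine in $z_j$, and $w_1r,w_2q\ge(1-o(1))m$.

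A coefficient vector $t$ produces a perturbation $g_t$ with $\|g_t\|_2^2=u_i|t|^2/(NL)$. Since $p_ic_i^2/w_i=c_i/\kappa$, the integral in the hypothesis of Lemma 4 is at most
$$(1+\eta+o(1))N\int\frac{g_t^2}{\kappa m}\le\frac{|t|^2}L$$
for large $N$. Lemma 4, with $K$ large, shows that each cell contributes $o(h^d)$ to the squared Hellinger distance. There are $O(h^{-d})$ cells, so the total variation distance between the two mixtures tends to zero.

Restoring $\bar g$ changes each conditional law by $O(N\bar g^2)$ in squared Hellinger distance, which is negligible by (12). With probability tending to one, the processes contain at least $N_1$ and $N_2$ points, from which the original samples can be extracted. So the two mixtures of the original data also have total variation distance $o(1)$.

For any estimator, the losses $\min(|\hat\Phi-\Phi_\pm|,2\Delta_N)$ sum to at least $2\Delta_N$. One of them therefore has expectation at least $(1-o(1))\Delta_N$ under its own prior. By Step 4, $\mathcal R_N(\mathcal B_\epsilon)\ge(1-o(1))\Delta_N$.

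Similarly, a valid half-width below $(1-\eta)\Delta_N$ would give a test between the priors with total error at most $2\delta+o(1)$. This is impossible because $2\delta<1$. Letting $\eta\to0$ and $I\to\int_Zv_0^\nu$ in (13) finishes the proof. ∎

### B.5 Proof of Theorem 2

By compactness, there is a sequence $\epsilon_N\to0$ with $\epsilon_N\ge N^{-1/4}$ such that the densities occurring in $\mathcal K$ have an $\epsilon_N$-net of at most $N$ elements. Apply Yatracos's minimum distance estimator over this net to $\lceil N/\log N\rceil$ observations from each sample.

Its $L_1$ error is at most three times the distance to the net plus four times the largest empirical deviation over at most $N^2$ sets (Devroye and Lugosi, 2001, Theorem 6.3). By Hoeffding's inequality, the truth lies in $\hat{\mathcal B}=\mathcal B_{14\epsilon_N}(\hat r,\hat q)$ with probability $1-O(N^{-2})$, uniformly on $\mathcal K$.

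There are finitely many possible balls $\hat{\mathcal B}$. For each, fix an estimator and a level $1-\delta/2$ interval, based on the remaining data, that are within $1/N$ of minimax on that ball. Restrict both to $[0,w_1+w_2]$, and report those of the selected ball. This gives the coverage statement.

If the truth converges to $(r_0,q_0)$, then for every $\epsilon>0$ we have $\hat{\mathcal B}\subset\mathcal B_\epsilon(r_0,q_0)$ with probability $1-O(N^{-2})$ for large $N$. The remaining sample sizes are still $(p_i+o(1))N$, so Theorem 1 gives the second statement. ∎

### B.6 Proofs of Theorems 3 and 4

For Theorem 3, the class $\mathcal S_R$ is a compact subset of $\mathcal F_R$. Since $\int v_0=1$ and $\nu<1$, Jensen's inequality gives $\mathcal C\le\Gamma R^{2\theta}$ on $\mathcal S_R$. Apply Theorem 2 along convergent subsequences of nearly worst-case pairs. This proves the upper bound for $\mathcal R_N$. The half-width bound in B.5 holds with probability $1-O(N^{-2})$, so the midpoint of that interval gives the upper bound for $\mathcal W_N$.

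For the lower bound, use B.4 with $r_0=q_0=1$ and $m=1/2$. Then $r=1+f$ and $q=1-f$, so the priors lie in $\mathcal S_R$ with probability tending to one. Finally, $\mathcal C(1,1)=\Gamma R^{2\theta}$. ∎

For Theorem 4, the proofs in B.3–B.5 already allow arbitrary weights and proportions. On $Z$ we have $v_0=\kappa m_*$, so (1) depends on $(p_1,p_2)$ only through the factor $\kappa^{s/(2s+d)}$. By Cauchy–Schwarz, $\kappa\ge(\sqrt{w_1}+\sqrt{w_2})^2$, with equality exactly when $p_i\propto\sqrt{w_i}$. ∎

## C Auxiliary lemmas

**Lemma 3.** Observe independent Poisson processes $\{X_j\}$ and $\{Y_j\}$ of intensities $np_1r$ and $np_2q$. Let $\phi:\mathbb T^d\to\mathbb R^D$ be bounded, and put $z=\int\phi f$ and $\Sigma=n^{-1}\int\phi\phi^\top v$. Let $G:\mathbb R^D\to\mathbb R$ be Lipschitz of band $\Omega$. There is a statistic $\hat G$, depending only on $G$, $\phi$ and the points where $\phi\neq0$, with $\mathbb E\hat G=G(z)$. If $\|\Sigma\|\le\sigma^2$, then
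$$\mathrm{Var}\,\hat G\le C_G\,\sigma^2(1+\Omega\sigma)^{2D+1}e^{\Omega^2\sigma^2}.$$

*Proof.* Define statistics $H_\alpha$ through the polynomial
$$E(t)=\prod_j\Big(1+\frac{w_1\,t\cdot\phi(X_j)}{np_1}\Big)\prod_j\Big(1-\frac{w_2\,t\cdot\phi(Y_j)}{np_2}\Big)=\sum_\alpha\frac{H_\alpha t^\alpha}{\alpha!}.$$
The generating functional of a Poisson process gives
$$\mathbb EE(t)=e^{t\cdot z},\qquad\mathbb EE(t)E(t')=e^{(t+t')\cdot z+t^\top\Sigma t'}.$$
Let $\zeta=z+\Sigma^{1/2}\xi$, where $\xi$ has density $\pi^{-D}e^{-|\xi|^2}$ on $\mathbb C^D$. Comparing coefficients gives $\mathbb EH_\alpha=z^\alpha=\mathbb E\zeta^\alpha$ and $\mathbb EH_\alpha H_{\alpha'}=\mathbb E\zeta^\alpha\bar\zeta^{\alpha'}$.

Put $\hat G=\sum_\alpha\partial^\alpha G(0)H_\alpha/\alpha!$, which is almost surely a finite sum. The Taylor series of $G(\zeta)$ is dominated by $Ce^{C|\zeta|}$, so it converges in mean square. By the moment identities, so does the series for $\hat G$. Hence $\mathbb E\hat G=G(z)$ and
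$$\mathrm{Var}\,\hat G=\mathbb E|G(\zeta)-G(z)|^2 .$$
Applying (F2) to the partial derivatives of $G$ gives $|G(\zeta)-G(z)|\le C\sigma|\xi|e^{\Omega\sigma|\xi|}$. The variance is therefore at most $C\sigma^2\int_0^\infty y^{2D+1}e^{2\Omega\sigma y-y^2}dy$. Completing the square proves the bound. ∎

**Lemma 4.** Let $\mu_\pm$ be Schwartz probability densities on $\mathbb R^D$ whose Fourier transforms agree on a centred ball of radius greater than 1. Let $\mu_0$ be the density proportional to $(1+|z|)^{-D-5}$. There is $\gamma>1$ with the following property.

Let $L,M\ge2$, and let $\Lambda_z$ be integrable intensities that are affine in $z$ and positive for $|z|\le M$. Suppose that
$$\int\frac{(\Lambda_t-\Lambda_0)^2}{\Lambda_z}\le\frac{|t|^2}L\qquad(t\in\mathbb R^D,\ |z|\le M).$$
Draw $z$ from $(1-1/L)\mu_\pm+\mu_0/L$, replace it by 0 if $|z|>M$, and observe a Poisson process of intensity $\Lambda_z$. For every $K>0$, the squared Hellinger distance between the two resulting laws is at most
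$$CLe^{-\gamma^2L}+C_KM^{-K},$$
where the constants depend only on $\mu_\pm$ and $K$.

*Proof.* The likelihood ratio with respect to the process of intensity $\Lambda_0$ is
$$\ell_z=e^{-\int(\Lambda_z-\Lambda_0)}\prod_{\text{points}}\Lambda_z/\Lambda_0,$$
which is entire in $z$. For real $z,t$ with $|z|\le M$, the generating functional gives
$$\mathbb E_0\frac{|\ell_{z+it}|^2}{\ell_z}=\exp\int\frac{(\Lambda_t-\Lambda_0)^2}{\Lambda_z}\le e^{|t|^2/L}.\tag{14}$$
By Cauchy–Schwarz, $\mathbb E_0|\ell_{z+it}|\le e^{|t|^2/(2L)}$.

Let $\mu=\mu_+-\mu_-$, and take $\gamma>1$ smaller than the radius of agreement. A smooth partition of unity on the sphere splits $\mu$ into finitely many Schwartz functions $\mu^{(j)}$, each with spectrum in a half-space $\{\omega\cdot n_j\ge\gamma\}$, where $|n_j|=1$. Each extends holomorphically in the direction $n_j$. Integration by parts in the Fourier integral gives
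$$|\mu^{(j)}(z+iyn_j)|\le C_K(1+|z|)^{-K}e^{-\gamma y}\qquad(y\ge0).\tag{15}$$

On each chord of the ball $\{|z|\le M\}$ parallel to $n_j$, apply Cauchy's theorem to $\ell_z\mu^{(j)}(z)$ on the rectangle of height $\gamma L$. This writes
$$\int_{|z|\le M}\ell_z\,\mu(z)dz=S_1+S_2,$$
where $S_1$ collects the top sides and $S_2$ the vertical sides.

On the vertical sides, $|z|=M$ and $y^2/(2L)-\gamma y\le-\gamma y/2$. So (14) and (15) give $\mathbb E_0|S_2|\le C_KM^{-K}$ for every $K$. On the top sides, (15) gives
$$|S_1|\le Ce^{-\gamma^2L}\sum_j\int_{|z|\le M}|\ell_{z+i\gamma Ln_j}|\,\mu_0(z)dz .$$
Put $\bar\ell=\int_{|z|\le M}\ell_z\mu_0(z)dz$. Cauchy–Schwarz and (14) yield
$$\mathbb E_0\big[|S_1|^2/\bar\ell\,\big]\le Ce^{-2\gamma^2L}e^{\gamma^2L}=Ce^{-\gamma^2L}.$$

Let $P_\pm$ be the densities of the two mixtures. Then $P_\pm\ge\bar\ell/L$ and $|P_+-P_-|\le|S_1|+S_3$, where $S_3=|S_2|+\int_{|z|>M}|\mu|$. Considering separately the cases $|S_1|\ge S_3$ and $|S_1|<S_3$, we obtain
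$$\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\frac{(P_+-P_-)^2}{P_++P_-}\le\frac{2L|S_1|^2}{\bar\ell}+2S_3 .$$
Taking expectations under $\Lambda_0$ completes the proof. ∎
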